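# How many levels does a LIFT chart need for correct simultaneous confidence intervals?

Claude

*Autonomous unpublished manuscript*

## Abstract

A LIFT chart reports the performance of a scoring rule at $p$ equally spaced contact levels, usually the ten deciles, from $m$ validation observations. Simultaneous confidence intervals with asymptotically correct coverage are known when the response probability is smooth in the score. We determine when this assumption can be removed. Throughout, scores have no ties, response probabilities are bounded away from 0 and 1, and intervals for the cumulative measures must have length $O_P(m^{-1/2})$.

Intervals whose coverage tends to the nominal level under every such distribution exist if and only if $\liminf p/\sqrt m>0$. In particular, no method achieves this at the deciles. The convergence can be uniform over distributions if and only if $p/\sqrt m\to\infty$. For monotone response probabilities, the uniform threshold becomes $p\to\infty$. Whenever a solution exists, the unsmoothed bootstrap is one. For simultaneous lower limits on the $\%response$, the best uniform coverage error has exact order $\min(1,\sqrt m/p)$ when $p\le (m/\log m)^{3/4}$.

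**Keywords:** bootstrap, coverage error, empirical process, LIFT, lower bound, %response, simultaneous confidence intervals, validation data

## 1 Introduction

A scoring rule for a marketing campaign is commonly judged by the responders it finds among the top $100r\%$ of the scores. The cutoff for this group is estimated from the validation data, and its variation affects every LIFT measure. Jiang and Zhao (2014) showed that the effect is governed by the response probability $\Lambda$ at the cutoff. They assumed continuously differentiable score densities, estimated $\Lambda$ by local averaging, and obtained intervals whose simultaneous coverage at the deciles tends to the nominal level. Their aim was correct coverage, since conservative coverage is available from a Bonferroni adjustment. In their Appendix A they left open whether methods that avoid local averaging, such as subsampling or the bootstrap, could do the same.

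Those methods appear to need no smoothness, and the cumulative LIFT curve can always be estimated at rate $m^{-1/2}$. One may therefore hope to remove the smoothness assumption altogether. We show that the answer depends on how many levels the chart displays. Consider continuous scores, response probabilities bounded away from 0 and 1, and intervals of root-$m$ length. With ten levels, every method has incorrect asymptotic coverage under some fixed distribution. With at least a constant multiple of $\sqrt m$ levels, the bootstrap has correct asymptotic coverage under all of them. Asking for more intervals thus makes the problem solvable.

The reason is that population ranks can be located only to within about $m^{-1/2}$. The data may reveal a narrow feature of the response probability without revealing on which side of a decile it lies. The coverage at the deciles depends on this unknown position. A fine chart examines all the positions, and its largest error hardly changes when the feature moves.

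Section 2 gives the definitions and the relation to earlier work. Section 3 states the results. Section 4 constructs the two examples behind the lower bounds, and Section 5 discusses what remains open. The lower bounds are proved in Appendix A and the matching upper bounds in Appendix B.

## 2 LIFT measures and simultaneous intervals

### 2.1 Notation and definitions

Let $Y\in\{0,1\}$ be the response and $S$ a score with continuous distribution function $F$. We call the uniform variable $U=1-F(S)$ the *depth* of a subject. Put
$$\Lambda(u)=P(Y=1\mid U=u),\qquad L(r)=\int_0^r\Lambda(u)\,du,\qquad \kappa(r)=L(r)/L(1).$$
Then $\%response=L(r)/r$, $\%captured.response=\kappa(r)$ and $lift=\kappa(r)/r$. Division by the known number $r$ does not affect coverage. We therefore let $\theta$ denote either $L$ or $\kappa$.

Fix $0<\alpha<1/2$ and $0<\eta\le1/4$, and write $\gamma=(1-2\alpha)/4$. We use two classes of distributions.

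- $\mathcal P$ contains all distributions with continuous $F$ and $\eta\le\Lambda\le1-\eta$. The function $\Lambda$ need only be measurable.
- $\mathcal M$ contains the members of $\mathcal P$ for which $\Lambda$ is nonincreasing.

The levels are $r_k=k/p$, $k=1,\dots,p$, where $p=p_m\ge2$. We also write $r_0=0$ and $r_\star=\lfloor p/2\rfloor/p\in[1/3,1/2]$.

### 2.2 Intervals from the validation sample

A *procedure* computes closed intervals $I_1,\dots,I_p$ from $m$ iid observations. It may use the numerical scores and independent randomization. Its coverage error and scaled width are
$$\mathrm{err}_m(P)=\big|P\{\theta(r_k)\in I_k\text{ for all }k\}-(1-\alpha)\big|,\qquad w_m=\sqrt m\,\max_k|I_k|.$$
The procedure is *correct at $P$* if $\mathrm{err}_m(P)\to0$ and $w_m=O_P(1)$. It is *uniformly correct* on a class if both statements hold uniformly over that class. The width requirement excludes trivial solutions, such as reporting $[0,1]$ with probability $1-\alpha$.

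Let $\tilde L(j/m)$ be the number of responders among the $j$ highest scores, divided by $m$, and interpolate linearly. Put $\tilde\kappa=\tilde L/\tilde L(1)$, with $0/0=0$. Let $\tilde\theta^*$ be computed in the same way from $m$ subjects drawn with replacement from the sample. The *bootstrap intervals* are
$$I_k=\tilde\theta(r_k)\pm\tilde q/\sqrt m,\tag{1}$$
where $\tilde q$ is the conditional $(1-\alpha)$ quantile of $\sqrt m\max_{0\le k\le p}|\tilde\theta^*(r_k)-\tilde\theta(r_k)|$. The *bootstrap lower limits* are $\tilde\theta(r_k)-\tilde q/\sqrt m$, with the absolute value omitted in the definition of $\tilde q$.

### 2.3 Relation to the literature

Ash and Hughes-Oliver (2021) developed the simultaneous intervals of Jiang and Zhao (2014) under the same smoothness conditions. Li and Imai (2026) obtain asymptotically exact bands for a treatment effect version of the curve when the conditional mean is continuous. For ROC curves, fixed-width bootstrap bands resembling (1) were proposed by Campbell (1994) and studied empirically by Macskassy et al. (2005).

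Among results with weaker smoothness, the closest is that of Bücher et al. (2014). They justify the bootstrap for supremum statistics of a fixed copula whose partial derivatives are continuous almost everywhere. Our Lemma 4(b) uses their idea that a supremum can behave well even when the process does not converge uniformly. Beare and Kaji (2026) treat the P-P process and its bootstrap in $L^1$, a norm that does not control simultaneous coverage.

On the negative side, the bootstrap is known to fail for nondifferentiable functionals (Dümbgen 1993; Fang and Santos 2019). Hirano and Porter (2012) rule out locally quantile-unbiased estimators at a kink, and Andrews (2012) shows that similar tests of moment inequalities have poor power. Our lower bounds start from the principle behind such results: a power function is smooth even when the parameter of interest is not. We make this principle quantitative, apply it to many two-sided intervals at once, and obtain failure at a fixed distribution by a category argument. We know of no earlier threshold on the number of levels for the existence of correct intervals.

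## 3 Thresholds for the number of levels

**Proposition 1** *Let $\theta=L$ or $\theta=\kappa$.*

*(i) A procedure that is correct at every $P\in\mathcal P$ exists if and only if $\liminf_m p_m/\sqrt m>0$.*

*(ii) A procedure that is uniformly correct on $\mathcal P$ exists if and only if $p_m/\sqrt m\to\infty$.*

*(iii) A procedure that is uniformly correct on $\mathcal M$ exists if and only if $p_m\to\infty$.*

*In each case, when the condition holds, (1) is such a procedure. Parts (ii) and (iii) remain true if the classes are restricted to scores on $[0,1]$ with positive $C^\infty$ conditional densities given $Y$.*

For lower limits we can also identify the best coverage error. Take $\theta=L$ and $I_k=[\ell_k,\infty)$. In place of the width requirement, impose
$$\sup_{P\in\mathcal P}P\Big\{\sqrt m\max_k\,[L(r_k)-\ell_k]>M\Big\}\le\gamma.\tag{2}$$
Write $\xi_m=m^{-1/4}(\log m)^{3/4}$.

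**Proposition 2** *There is $M_0(\alpha)$ such that, for each $M\ge M_0(\alpha)$, there are positive constants $c,C,m_0$, depending only on $(\alpha,\eta,M)$, for which*
$$c\min\Big(1,\frac{\sqrt m}{p}\Big)\le\inf\ \sup_{P\in\mathcal P}\mathrm{err}_m(P)\le C\Big\{\min\Big(1,\frac{\sqrt m}{p}\Big)+\xi_m\Big\}$$
*for all $m\ge m_0$ and $p\ge2$. The infimum is over all lower limits satisfying (2), and the bootstrap lower limits achieve the upper bound. In particular, they are rate optimal for $p\le(m/\log m)^{3/4}$.*

**Remark 1** Proposition 1 is compatible with the results of Jiang and Zhao (2014), which concern a fixed smooth distribution. It shows how far their conclusion for the deciles can be extended. By (i), no choice of bandwidth, subsampling scheme or small-sample correction extends it to all of $\mathcal P$. By (iii), no method makes it uniform, even over smooth monotone response probabilities.

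**Remark 2** The obstruction concerns correct coverage. Conservative root-$m$ intervals exist for every $p$, by (9) and (10) in Appendix B. Below the threshold in (i), every root-$m$ procedure that is asymptotically valid throughout $\mathcal P$ must overcover by a fixed amount, under some fixed distribution, for infinitely many $m$.

## 4 Two analytic examples

Both examples have two parameters. The parameter $\nu$ raises the curve $L$ smoothly. The parameter $x$ slides the population cutoffs across a small ripple in the response probability.

Fix a $C^\infty$ function $\zeta_0$ on $\mathbb R$ with support in $[0,1]$, range $[0,1]$ and $|\zeta_0'|\le4$. For an integer $J\ge2$, put $\zeta(z)=\sum_{j=0}^{J-1}\zeta_0(z-j)$. Given $0<\delta\le1/J$, $0<\sigma\le1$ and $R\ge1$, the parameters range over
$$0\le x\le J\delta,\qquad |\nu|\le R+1.$$

Fix a $C^\infty$ function $\chi:[0,1]\to[0,1]$ that vanishes at 0 and 1 and equals 1 on $[1/8,7/8]$. For large $m$, $H_x(t)=t-x\chi(t)/\sqrt m$ is a strictly increasing distribution function on $[0,1]$. Under $P_{x,\nu}$, let $S=1-T$, where $(Y,T)$ has density
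$$f_{x,\nu}(y,t)=\tfrac12H_x'(t)+(2y-1)W_{x,\nu}'(t).$$
The function $W_{x,\nu}$ is specified below and vanishes at 0. The depth is $H_x(T)$, so
$$L_{x,\nu}(H_x(t))=\tfrac12H_x(t)+W_{x,\nu}(t).\tag{3}$$
For large $m$, both examples will satisfy the following conditions.

**Condition 1:** $P_{x,\nu}\in\mathcal P$, $f_{x,\nu}\ge\eta/2$, and $f_{x,\nu}$ is affine in $\nu$. Moreover,
$$|\partial_\nu f_{x,\nu}|\le B_0m^{-1/2},\qquad|\partial_x^jf_{x,\nu}|\le B_Jm^{-1/2}\quad(1\le j\le J).$$
The constants do not depend on $m$ or $\delta$, and $B_0$ does not depend on $J$.

**Condition 2:** For a function $h\ge0$ with $h(r_\star)=1$ and $h(1)=0$,
$$L_{x,\nu}(r_k)=L_{0,0}(r_k)+m^{-1/2}h(r_k)\{\nu+\sigma\zeta(x/\delta)\}\quad\text{for all }k.$$

**Case I (a ripple at every level).** Suppose $J\delta\le\min(1,\sqrt m/p)$, and put
$$\sigma=\delta/32,\qquad g(z)=\sigma\sum_{k=1}^p\zeta\{(z-\sqrt m\,r_k)/\delta\}.$$
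The summands do not overlap, so $0\le g\le1$ and $|g'|\le1/8$. Fix a $C^\infty$ function $0\le h\le1$, supported in $[1/4,3/4]$ and equal to 1 on $[1/3,1/2]$.

We allow a Lipschitz background function $W$ with $W(0)=0$. It must be constant on each *window* $[r_k,r_k+m^{-1/2}]\cap[0,1]$, $1\le k\le p$, and satisfy $|W'|\le1/2-\eta'$ for a fixed $\eta'>\eta$. Define
$$W_{x,\nu}(t)=W(t)+m^{-1/2}h(H_x(t))\{\nu+g(\sqrt m\,t)\}.$$
Then
$$W'_{x,\nu}=W'+h(H_x)g'(\sqrt m\,t)+m^{-1/2}h'(H_x)H_x'\{\nu+g(\sqrt m\,t)\}.\tag{4}$$

The first term vanishes on the windows and the second vanishes off them. Thus $|W'_{x,\nu}|\le\max(1/2-\eta',1/8)+O(m^{-1/2})$. The parameter $x$ enters only through $H_x$, so each derivative in $x$ contributes a factor $m^{-1/2}$. Condition 1 follows, with constants that do not depend on $W$ or $p$.

The point $H_x^{-1}(r_k)$ lies in the $k$th window, and it equals $r_k+x/\sqrt m$ whenever $h(r_k)\ne0$. Hence (3) gives Condition 2. If $W=0$, the densities are $C^\infty$.

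**Case II (monotone response, fixed $p$).** Now choose a $C^\infty$ function $0\le h\le1$, supported in $[1/4,3/4]$, that equals 1 at $r_\star$ and vanishes at the other levels. For a small constant $\beta>0$, put
$$g_0(z)=-\beta\sqrt{1+z^2},\qquad \sigma=\frac{\beta\delta^2}{3\|\zeta_0''\|_\infty},\qquad g(z)=g_0(z)+\sigma\zeta(z/\delta).$$
Since $g_0''\le-\beta/3$ on $[0,1]$, the function $g$ is concave. Its limiting slopes give $|g'|\le\beta$. With $Q(r)=r(1-r)/8$, define
$$W_{x,\nu}(t)=Q(H_x(t))+m^{-1/2}h(H_x(t))\{\nu-g_0(x)+g(\sqrt m(t-r_\star))\}.$$
By (3),
$$L_{x,\nu}(r)=r/2+Q(r)+m^{-1/2}h(r)\{\nu-g_0(x)+g(\sqrt m(r-r_\star)+x)\},$$
which gives Condition 2. Since $hg''\le0$, there is a constant $C_h$ such that
$$L_{x,\nu}''\le-\tfrac14+C_h\beta+O(m^{-1/2}),\qquad |L'_{x,\nu}-\tfrac12|\le\tfrac18+C_h\beta+O(m^{-1/2}).$$
Choose $\beta$ small in terms of $h$. Then $P_{x,\nu}\in\mathcal M$ for large $m$. In the density, $x$ enters only through $H_x$ and $m^{-1/2}g_0(x)$, so Condition 1 holds. These densities are also $C^\infty$.

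## 5 Discussions

The number of levels in a LIFT chart is usually treated as a matter of presentation. Proposition 1 shows that it decides whether correct simultaneous coverage is possible without smoothness. Reporting the chart at every rank, $p=m$, is enough for uniform correctness on $\mathcal P$, and it requires no estimate of $\Lambda$.

Several questions remain. The bounds of Proposition 2 separate when $p$ is of larger order than $(m/\log m)^{3/4}$. For two-sided intervals we determine the thresholds but not the optimal error rate. Finally, (1) has constant width on the cumulative scale, so its width for the $\%response$ and the $lift$ is proportional to $1/r$. Our lower bounds cover studentized intervals, but our upper bounds do not.

## Appendix A: Proofs of the lower bounds

In both appendices, $c$ and $C$ are positive constants that may change from line to line. The next two lemmas concern a family satisfying Conditions 1 and 2. Probabilities refer to the whole sample and any auxiliary randomization.

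**Lemma 1** *For every event $A$ and every integer $K\ge1$,*
$$|\partial_x^JP_{x,\nu}(A)|\le C(\eta,J,B_J),\qquad|\partial_\nu^KP_{x,\nu}(A)|\le(2B_0/\eta)^K\sqrt{K!}.$$

**Proof:** Each derivative is bounded by the $L^2(P_{x,\nu})$ norm of the corresponding derivative of the product density, divided by that density. Expand this ratio by the product rule, and group the terms by the set of observations that are differentiated. Each ratio $\partial^jf/f$ has mean zero, so different groups are orthogonal.

For the derivative in $x$, there are at most $m^i$ groups involving $i\le J$ observations, and each has norm at most $Cm^{-i/2}$. For the derivative in $\nu$, only groups of exactly $K$ observations occur, because $f$ is affine. The resulting norm is at most $K!\binom mK^{1/2}(2B_0/\eta)^Km^{-K/2}$. Q.E.D.

**Lemma 2** *Let $R=M+1$.*

*(a) Suppose $P_{0,R}(w_m>M)\le\gamma$. Let $\mathcal F$ consist of the members with $\nu+\sigma\zeta(x/\delta)\in\{0,R\}$, and put $\epsilon=\sup_{\mathcal F}\mathrm{err}_m$. There is an integer $K\ge2$, depending only on $(\alpha,\eta,M,B_0)$, such that*
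$$\epsilon+\delta^J\ge c\,\sigma^{K-1}.$$

*(b) For lower limits satisfying (2), let $\epsilon$ be the supremum of $\mathrm{err}_m$ over the whole family. For large $m$,*
$$\epsilon+\delta^J\ge c\,\sigma.$$

*In both parts, $c$ depends only on $(\alpha,\eta,M,B_0,J,B_J)$.*

**Proof:** We may assume $\epsilon\le\gamma$. By Condition 2, the vector $(\theta(r_k))_k$ depends on $(x,\nu)$ only through $t=\nu+\sigma\zeta(x/\delta)$. Let $A_t$ be the event that the intervals cover this vector.

Given $s\in[0,1]$, choose $z\in[0,1]$ with $\zeta_0(z)=s$. At each of the $J$ points $x_j=(z+j)\delta$, $0\le j<J$, the event $A_{\nu+\sigma s}$ is the coverage event. Apply Lagrange's formula with these nodes to $x\mapsto P_{x,\nu}(A_{\nu+\sigma s})-(1-\alpha)$, and evaluate at $x=0$. The coefficients are bounded in terms of $J$, and Lemma 1 bounds the remainder. Thus
$$|P_{0,\nu}(A_{\nu+\sigma s})-(1-\alpha)|\le C(\epsilon+\delta^J).\tag{5}$$
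In part (a) we use (5) only when $\nu+\sigma s=0$, so that its nodes belong to $\mathcal F$.

(a) Put $G(\nu)=P_{0,\nu}(A_0)-(1-\alpha)$. By (5), $|G|\le C(\epsilon+\delta^J)$ on $[-\sigma,0]$.

On $A_0\cap A_R$, the interval at $r_\star$ has length at least $R/\sqrt m$. This also holds for $\kappa$, because $L(1)\le1$ is constant over the family. Therefore
$$P_{0,R}(A_0)\le(\alpha+\epsilon)+\gamma\le\tfrac12,$$
and so $|G(R)|\ge2\gamma$.

Apply Lagrange's formula again, now with $K$ equally spaced nodes spanning $[-\sigma,0]$. Lemma 1 gives
$$2\gamma\le|G(R)|\le C\sigma^{-(K-1)}(\epsilon+\delta^J)+\frac{\{2B_0(R+1)/\eta\}^K}{\sqrt{K!}}.$$
Choose $K\ge 2$ so that the last term is at most $\gamma$.

(b) The events $A_t$ now increase with $t$. By (2),
$$P_{0,0}(A_0\setminus A_{-R})\ge1-\alpha-\epsilon-\gamma\ge\tfrac12.$$
Put $\nu_j=-j\sigma$ for $1\le j\le\lceil R/\sigma\rceil$. The sets $A_{\nu_j+\sigma}\setminus A_{\nu_j}$ cover $A_0\setminus A_{-R}$. By (5) with $s=0$ and $s=1$, the $j$th set has $P_{0,\nu_j}$-probability at most $C(\epsilon+\delta^J)$.

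The likelihood ratio of $P_{0,\nu}$ to $P_{0,0}$ is $\prod_i(1+\nu\psi_i)$, where under $P_{0,0}$ the $\psi_i$ are iid, centered and bounded by $Cm^{-1/2}$. For large $m$, its logarithm is at least $\nu\sum\psi_i-\nu^2\sum\psi_i^2$. By Chebyshev's inequality, there is an event of $P_{0,0}$-probability at least $3/4$ on which the ratio is at least $c$ for all $|\nu|\le R+1$. Intersecting with this event and summing over $j$ gives
$$c/4\le C\lceil R/\sigma\rceil(\epsilon+\delta^J).$$
Q.E.D.

**Proof of the lower bound in Proposition 2:** Use Case I with $W=0$, $J=2$ and $\delta=c_1\min(1,\sqrt m/p)$. Lemma 2(b) gives $\epsilon\ge c\delta-\delta^2$. This is at least $c\delta/2$ when the constant $c_1$ is small. Q.E.D.

**Proof of necessity in Proposition 1(ii) and (iii):** A uniformly correct procedure has a constant $M$ such that $P(w_m>M)\le\gamma$ throughout the class for large $m$.

For (ii), suppose $p/\sqrt m$ is bounded along a subsequence. Use Case I with $W=0$, $J=K$ and a small fixed $\delta$. Lemma 2(a) gives $\epsilon\ge c\delta^{K-1}-\delta^K>0$ for all large $m$ in the subsequence.

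For (iii), if $p\not\to\infty$, then $p$ is constant along a subsequence. Use Case II with $J=2K$ and a small fixed $\delta$. Now $\epsilon\ge c\delta^{2K-2}-\delta^{2K}>0$.

Both bounds are independent of $m$, and both use only positive $C^\infty$ densities. Q.E.D.

**Proof of necessity in Proposition 1(i):** Suppose $p/\sqrt m\to0$ along a subsequence, and suppose $w_m=O_P(1)$ at every $P\in\mathcal P$. We find a fixed $P$ with $\mathrm{err}_m(P)\not\to0$.

The class $\mathcal P$ is complete in total variation. It is the union, over integers $M$, of the closed sets
$$\{P\in\mathcal P:\ P(w_m>M)\le\gamma\text{ for all }m\ge M\}.$$
By Baire's theorem, one of them contains a nonempty relatively open set $\mathcal O$. Fix this $M$, take $J=K$, and choose a small fixed $\delta$. Lemma 2(a) then gives $\epsilon_0>0$ such that
$$\sup_{\mathcal F}\mathrm{err}_m\ge2\epsilon_0\tag{6}$$
for every Case I family contained in $\mathcal O$ with $m\ge M$. The constant $\epsilon_0$ does not depend on the background $W$. It is also unaffected by a strictly increasing transformation of the score.

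Let $\mathcal O_n$ be the interior of $\{P\in\mathcal O:\mathrm{err}_m(P)>\epsilon_0\text{ for some }m\ge n\}$. We claim that $\mathcal O_n$ is dense in $\mathcal O$.

Take $P_0\in\mathcal O$, with score distribution $F_0$ and response probability $\Lambda_0$. After moving $\Lambda_0$ slightly toward $1/2$, we may assume $\|\Lambda_0-1/2\|_\infty<1/2-\eta$. For large $m$ in the subsequence and $0<\tau<1/m$, define
$$W'=0\ \text{ on the windows},\qquad W'=\Lambda_0-\tfrac12+\tau\,1_{[0,r_1)}\ \text{ elsewhere}.$$
Use Case I with this background and with $S=F_0^{-1}(1-T)$. The windows have total length at most $p/\sqrt m\to0$. By (4), the whole family converges to $P_0$ in total variation. Thus it eventually lies in $\mathcal O$, and (6) applies.

It remains to make $\mathrm{err}_m$ continuous at the members of $\mathcal F$. Under $P_0$, the endpoints of the intervals have at most countably many atoms. The members of $\mathcal F$ have only two parameter vectors $(\theta(r_k))_k$. Increasing $\tau$ adds the same amount to every $L(r_k)$. Hence every coordinate of these vectors is strictly increasing in $\tau$, apart from $\kappa(1)$, which equals 1 throughout $\mathcal P$. Choose $\tau$ so that none of the increasing coordinates is an atom. The members of $\mathcal F$ are absolutely continuous with respect to $P_0$, so they have no further atoms.

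The map $P\mapsto L$ is continuous from total variation to the supremum norm. Indeed, $L(P(S>s))=P(Y=1,S>s)$ and $L$ is 1-Lipschitz. It follows that $\mathrm{err}_m$ is continuous at every member of $\mathcal F$. By (6), some member belongs to $\mathcal O_n$ once $m\ge n$, which proves the claim.

Baire's theorem now gives $P\in\bigcap_n\mathcal O_n$. For this $P$, $\limsup_m\mathrm{err}_m(P)\ge\epsilon_0$. Q.E.D.

## Appendix B: Proofs for the bootstrap

We show that the bootstrap error curve is nearly an independent copy of the true error curve, evaluated at displaced levels. We then show that the displacement has little effect on the maximum. No limiting process is needed. Constants in this appendix depend only on $(\alpha,\eta)$, and $m$ is large.

### B.1 A coupling

Consider any curve $L$ with $L(0)=0$ and slopes in $[0,1]$. Let $V_1,\dots,V_m$ be iid uniform, and put $e(v)=m^{-1}\sum_i1(V_i\le v)-v$. If $V_i\le L(1)$, make subject $i$ a responder at depth $\inf\{u:L(u)\ge V_i\}$. Otherwise make it a nonresponder at depth $\inf\{u:u-L(u)\ge1-V_i\}$. This generates a sample from $L$. Define
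$$a(u)=e(L(u)),\qquad b(u)=e(L(u))-e\big((1-u+L(u))-\big).\tag{7}$$
Both arguments of $e$ are 1-Lipschitz in $u$. Let $N$ be the empirical distribution function of the depths. Counting subjects and responders gives, almost surely,
$$N(u)=u+b(u),\qquad\tilde L(N(u))=L(u)+a(u).\tag{8}$$
Write $\Delta=\tilde L-L$. Since $\tilde L$ is 1-Lipschitz,
$$|\Delta(u)-a(u)|\le|b(u)|,\qquad\|\Delta\|_\infty\le3\|e\|_\infty.\tag{9}$$

We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) and the maximal Bernstein inequality for the uniform empirical process (see Shorack and Wellner 1986, Chapter 14). For $z>0$ and an interval $I$ of length at most $\rho$, they state that
$$P(\sqrt m\|e\|_\infty>z)\le2\exp(-2z^2),\tag{10}$$
$$P\Big(\sqrt m\sup_{s,t\in I}|e(s)-e(t)|>z\Big)\le C\exp\Big(-\frac{cz^2}{\rho+z/\sqrt m}\Big).\tag{11}$$

Put $\lambda=\sqrt{(\log m)/m}$, so that $\sqrt m\lambda^{3/2}=\xi_m$. Let $\mathcal G$ be the event that $\|e\|_\infty\le\lambda$ and that $e$ oscillates by at most $C\lambda^{3/2}$ on every interval of length $10\lambda$. For large $C$, a union bound gives $P(\mathcal G^c)\le C/m$. We write $\doteq$ for equality up to a uniform error $O(\lambda^{3/2})$.

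Given the data, a bootstrap sample is a sample from the curve $\tilde L$: a draw at depth $u$ selects the subject of rank $\lceil mu\rceil$. Take a second, independent set of uniform variables, with process $e^\circ$ and event $\mathcal G^\circ$. Use it to sample from both $\tilde L$ and $L$, and mark the resulting quantities by $*$ and $\circ$, respectively. Then $\Delta^*=\tilde L^*-\tilde L$ is the bootstrap error, while $\Delta^\circ=\tilde L^\circ-L$ is an independent copy of $\Delta$.

**Lemma 3** *On $\mathcal G\cap\mathcal G^\circ$, we have $\Delta^*(N(r))\doteq\Delta^\circ(r)$ for all $r\in[0,1]$.*

**Proof:** Choose $u$ with $|N^\circ(u)-r|\le1/m$, and put $v=N(u)$. Since $|u-r|\le3\lambda$, we have $a(u)\doteq a(r)$ and $b(u)\doteq b(r)$. By (8), the arguments in (7) for $(\tilde L,v)$ are within $\lambda$ of those for $(L,u)$. Thus $a^*(v)\doteq a^\circ(u)$ and $b^*(v)\doteq b^\circ(u)$. Applying (8) to the three samples gives
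$$N^*(v)\doteq u+b(u)+b^\circ(u)\doteq r+b(r)=N(r),$$
$$\tilde L^*(N^*(v))\doteq L(u)+a(u)+a^\circ(u)\doteq\tilde L^\circ(r)+a(r).$$
Since $\tilde L^*$ is 1-Lipschitz, $\tilde L^*(N(r))\doteq\tilde L^\circ(r)+a(r)$. Subtract $\tilde L(N(r))=L(r)+a(r)$. Q.E.D.

### B.2 Maxima over displaced levels

Define
$$Z(r)=\sqrt m\,\Delta(r)\ \text{ if }\theta=L,\qquad Z(r)=\frac{\sqrt m\{\Delta(r)-\kappa(r)\Delta(1)\}}{L(1)}\ \text{ if }\theta=\kappa.$$
Let $s_0=0$ and $s_p=1$. For $0<k<p$, let $s_k$ be the $\lceil mr_k\rceil$th smallest depth in the data. Then $|N(s_k)-r_k|\le1/m$. Uniformly in $k$,
$$\begin{aligned}\sqrt m(\tilde\theta-\theta)(r_k)&=Z(r_k)+O(\xi_m)&&\text{on }\mathcal G,\\ \sqrt m(\tilde\theta^*-\tilde\theta)(r_k)&=Z^\circ(s_k)+O(\xi_m)&&\text{on }\mathcal G\cap\mathcal G^\circ.\end{aligned}\tag{12}$$
For $L$, this follows from Lemma 3. For $\kappa$, use in addition the identity $\tilde\kappa-\kappa=\{\Delta-\kappa\Delta(1)\}/\tilde L(1)$ and its bootstrap version. The denominators equal $L(1)+O(\lambda)$, and $\tilde\kappa(r_k)=\kappa(s_k)+O(\lambda)$. These replacements cost $O(\sqrt m\lambda^2)$.

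On $\mathcal G$, (8) gives
$$s_{k+1}-s_k\le1/p+2/m+|b(s_{k+1})-b(s_k)|\le1/p+5\lambda.$$
If $1/p\ge\lambda$, this is at most $6/p$. Otherwise it is at most $6\lambda$, so the increment of $b$ is $O(\lambda^{3/2})$. In both cases the gaps are at most
$$d=6/p+C\lambda^{3/2}.\tag{13}$$

**Lemma 4** *Let $\mathcal S\subset[0,1]$ be a nonrandom finite set containing 0 and 1, with gaps at most $d$. Put*
$$\Gamma=\max\Big\{\sup Z-\max_{\mathcal S}Z,\ \min_{\mathcal S}Z-\inf Z\Big\}.$$

*(a) Always $\Gamma\le C\sqrt m\,d$.*

*(b) If $P\in\mathcal P$ is fixed and $d=O(m^{-1/2})$, then $\Gamma\to0$ in probability, uniformly in $\mathcal S$.*

*(c) If $d\to0$, then $\Gamma\to0$ in probability, uniformly in $\mathcal S$ and $P\in\mathcal M$.*

**Proof:** Part (a) holds because $Z$ is $C\sqrt m$-Lipschitz.

For the other parts, extend $L$ with slope 1 to the left of 0 and slope 0 to the right of 1. Work on $\mathcal G$. Given $r$, choose $u$ with $|N(u)-r|\le1/m$. Then $|u-r|\le3\lambda$ and $u\doteq r-b(r)$. By (8),
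$$\Delta(r)\doteq a(r)+L(r-b(r))-L(r)\doteq a(r)-\bar\Lambda(r)b(r),\tag{14}$$
where $\bar\Lambda(r)$ is an average of $\Lambda$ over a subinterval of $[0,1]$ within $3\lambda$ of $r$.

By (10) and (11), the processes $\sqrt m\,a$, $\sqrt m\,b$ and $\sqrt m\,\kappa\Delta(1)$ are bounded in probability and asymptotically equicontinuous, uniformly on $\mathcal P$. It therefore suffices to place each $\sqrt m\Delta(r)$, up to a uniformly small error, between the values of $\sqrt m\Delta$ at two nearby points of $\mathcal S$.

(c) Let $s\le r\le s'$ be consecutive points of $\mathcal S$. In the middle expression of (14), evaluated at $s$ and $s'$, replace $a$ and $b$ by their values at $r$. This costs $o_P(m^{-1/2})$ uniformly. The extended $L$ is concave, so $t\mapsto L(t-b(r))-L(t)$ is monotone. Its value at $r$ thus lies between its values at $s$ and $s'$.

(b) Fix $\epsilon>0$. Choose finitely many intervals $I\subset[0,1]$ of length at most $3\epsilon$, so that every $[r-\epsilon,r+\epsilon]\cap[0,1]$ lies in one of them. By Lebesgue's differentiation theorem, each $I$ has interior points $u^+$ and $u^-$ at which $L$ is differentiable, with derivatives within $\epsilon$ of the essential supremum and infimum of $\Lambda$ on $I$. Let $s^\pm$ be the nearest points of $\mathcal S$.

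Both $s^\pm$ and $s^\pm-b(s^\pm)$ are within $O_P(m^{-1/2})$ of $u^\pm$. Differentiability at these finitely many fixed points and (14) give
$$\Delta(s^\pm)=a(s^\pm)-L'(u^\pm)b(s^\pm)+o_P(m^{-1/2}).$$
For every $r$ assigned to $I$, the average $\bar\Lambda(r)$ lies between the two essential bounds once $3\lambda\le\epsilon$. Hence $\sqrt m\Delta(r)$ lies between $\sqrt m\Delta(s^-)$ and $\sqrt m\Delta(s^+)$, up to an error of at most $\epsilon\sqrt m\|b\|_\infty+o_P(1)$ plus the oscillations of $\sqrt m\,a$ and $\sqrt m\,b$ over distance $4\epsilon$. Let $m\to\infty$ and then $\epsilon\to0$. Q.E.D.

### B.3 Anti-concentration of the maximum

Let $D=\sup_{[0,1]}|Z|$. For lower limits, where $\theta=L$, let $D=\sup_{[0,1]}Z$ instead.

**Lemma 5** *There are $t_0,c,C>0$ such that, for large $m$ and all $P\in\mathcal P$,*
$$P(D\le3t_0)\le1-\alpha-c,$$
$$P(t<D\le t+\delta)\le C\delta\qquad\text{for }t\ge t_0,\ \delta\ge m^{-1/4}.$$

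**Proof:** For $\theta=L$, use $D\ge Z(1)$. The Berry–Esseen theorem gives $P(D\le t)\le1/2+Ct+Cm^{-1/2}$. For $\theta=\kappa$, condition on the depths. Then $Z(1/2)$ is a constant plus a weighted sum of independent Bernoulli variables. The weights are $O(m^{-1/2})$ and the variance is bounded below. The same theorem gives $P(D\le t)\le Ct+Cm^{-1/2}$. Since $\alpha<1/2$, the first claim holds for small $t_0$.

For the second claim, assume $\delta\le1/4$. If $\theta=L$, cover $[0,1]$ by $[0,\delta]$ and the dyadic blocks $[\rho,2\rho]$ with $\delta/2\le\rho\le1/2$. If $\theta=\kappa$, cover $[0,1/2]$ in this way, using $\rho\le1/4$, and cover $[1/2,1]$ by the mirror images.

On $[0,2\rho]$, the functions $a$ and $b$ involve only increments of $e$ within $2\rho$ of 0 or 1. Also, $\kappa\le2\rho/\eta$ there. By (9)–(11), for $\rho\ge\delta/2$,
$$P\Big(\sup_{[0,2\rho]}|Z|>t_0\Big)\le C\exp(-c/\rho).\tag{15}$$
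For $\theta=\kappa$, the same bound holds on $[1-2\rho,1]$. There we write the numerator of $Z/\sqrt m$ as $\Delta(r)-a(1)+(1-\kappa(r))a(1)$, and note that $a(r)-a(1)$ and $b(r)$ are increments of $e$ within $2\rho$ of $L(1)$. In particular, the end intervals of length $\delta$ contribute at most $C\delta$.

Fix a block $[\rho,2\rho]$, and let $D_\rho$ be the supremum of $Z$ on it. Put
$$n=\lfloor m\rho\rfloor,\qquad\tau=4\delta\sqrt m/(\eta n)=O(m^{-1/2}).$$
Given the depths, raise the response probabilities of the top $n$ subjects by $\tau$. Call the resulting sample law $P'$, and keep the original $L$ and $\kappa$ in the definition of $Z$. The chi-square divergence satisfies
$$\chi^2(P',P)\le(1+2\tau^2/\eta)^n-1\le C\delta^2/\rho.$$

Under the monotone coupling, the number $X$ of changed responses is $\mathrm{Bin}(n,\tau)$. On the block, $Z$ rises by at least $\eta X/(2\sqrt m)$. For $\kappa$, this uses $1-\kappa(r)\ge\eta/2$ when $r\le1/2$. Thus $Z$ rises by at least $\delta$, except on an event of probability at most $\exp(-n\tau/8)\le\exp(-m^{1/4})$. The Cauchy–Schwarz inequality and (15) give
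$$\begin{aligned}P(t<D_\rho\le t+\delta)&\le(P'-P)(D_\rho>t+\delta)+\exp(-m^{1/4})\\&\le C\delta\rho^{-1/2}\exp(-c/\rho)+\exp(-m^{1/4}).\end{aligned}$$

For a mirror block, lower the response probabilities of the bottom $n$ subjects instead. This leaves $\Delta$ unchanged on the block and lowers $\Delta(1)$. Since $\kappa\ge\eta/2$ there, the same bound follows. For $-Z$, reverse the changes.

If $D\in(t,t+\delta]$, then one of the suprema on the blocks or end intervals lies in that range. There are $O(\log m)$ blocks, and $\sum_\rho\rho^{-1/2}\exp(-c/\rho)$ is bounded over dyadic $\rho$. Summing proves the claim. Q.E.D.

### B.4 Coverage

**Proof of sufficiency in Proposition 1 and of the upper bound in Proposition 2:** Let $D_m$ be the scaled maximum error over the levels, and $D_m^*$ its bootstrap version. The coverage event is $\{D_m\le\tilde q\}$.

Given the data, the points $s_k$ are fixed and $Z^\circ$ has the law of $Z$. By (12), (13) and Lemma 4,
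$$P(|D_m-D|>\delta)\le\omega,\qquad P(\mathcal G^c)\le\omega,$$
$$P(|D_m^*-D^\circ|>\delta\mid\text{data})\le\omega\quad\text{on }\mathcal G,$$
with the following choices of $\delta$ and $\omega$.

- Uniformly on $\mathcal P$, we may take $\delta=C(\sqrt m/p+\xi_m)$ and $\omega=C/m$.
- At a fixed $P\in\mathcal P$, if $\liminf p/\sqrt m>0$, any fixed $\delta,\omega>0$ work for large $m$.
- Uniformly on $\mathcal M$, if $p\to\infty$, any fixed $\delta,\omega>0$ work for large $m$.

Let $\Psi$ be the distribution function of $D$, and put $q_\pm=\inf\{t:\Psi(t)\ge1-\alpha\pm\omega\}$. On $\mathcal G$,
$$q_--\delta\le\tilde q\le q_++\delta.$$
The coverage therefore lies between $\Psi(q_--2\delta)-2\omega$ and $\Psi(q_++2\delta)+2\omega$.

Suppose $\delta\le t_0$ and $\omega$ is small. The first part of Lemma 5 gives $q_-\ge3t_0$. Also $\Psi(q_-)\ge1-\alpha-\omega$ and $\Psi(q_+-\delta)<1-\alpha+\omega$. The second part of Lemma 5 now gives
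$$\mathrm{err}_m(P)\le C\delta+3\omega.$$
This proves the coverage claims in (i) and (iii). It also proves
$$\sup_{P\in\mathcal P}\mathrm{err}_m(P)\le C\{\min(1,\sqrt m/p)+\xi_m\},$$
since this bound is trivial when $\delta>t_0$. That gives the coverage claims in (ii) and in Proposition 2.

Finally, (9) and (10) bound $q_+$ uniformly, so $w_m=2\tilde q$ is bounded in probability as required. For the lower limits, (9) applies to both $L$ and $\tilde L$. By (10), requirement (2) holds with
$$M_0(\alpha)=3\sqrt{\tfrac12\log(2/\alpha)}+3\sqrt{\tfrac12\log(2/\gamma)}.$$
Q.E.D.

## References

Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.

Ash, J. R. and Hughes-Oliver, J. M. (2021). Inference for hit enrichment curves, with applications to drug discovery. arXiv:1912.09526.

Beare, B. K. and Kaji, T. (2026). Convergence in distribution of the P-P process in $L^1[0,1]$. arXiv:2601.18390.

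Bücher, A., Segers, J., and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. Annals of Statistics 42, 1598-1634.

Campbell, G. (1994). Advances in statistical methodology for the evaluation of diagnostic and laboratory tests. Statistics in Medicine 13, 499-508.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. Probability Theory and Related Fields 95, 125-140.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. Review of Economic Studies 86, 377-412.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. Econometrica 80, 1769-1790.

Jiang, W. and Zhao, Y. (2014). Some technical details on confidence intervals for LIFT measures in data mining. Technical Report 14-02, Department of Statistics, Northwestern University.

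Li, M. L. and Imai, K. (2026). Statistical performance guarantee for subgroup identification with generic machine learning. arXiv:2310.07973, version of November 2026.

Macskassy, S., Provost, F., and Rosset, S. (2005). ROC confidence bands: an empirical evaluation. Proceedings of the 22nd International Conference on Machine Learning.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. Annals of Probability 18, 1269-1283.

Shorack, G. R. and Wellner, J. A. (1986). Empirical Processes with Applications to Statistics. Wiley, New York.
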